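# One Sensor and Cumulants of Orders Three and Four Identify Any Number of Independent Renewal Sources with Diverse Firing Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for blind identification from cumulants of fixed order usually bound the number of sources in terms of the number of sensors and the filter length. We show that no such bound is needed for renewal spike trains. A single sensor observes any number of independent stationary renewal sources, through unknown nonzero finite impulse responses, in Gaussian noise of unknown spectrum. If a block Hankel matrix of source autocovariances has full column rank, the third- and fourth-order cumulants determine the number of sources, every waveform up to a delay, and every firing law. The waveforms may coincide. For any number of sources, the rank condition holds for almost all firing laws on a sufficiently long bounded support. Our method turns the lagged quadricovariance into a block term decomposition and then into an INDSCAL decomposition. For summable covariances, its time and sample complexities are polynomial in the problem size and in explicit conditioning parameters. In the worst case, order four cannot be lowered, and the eighth power of the noise level in the sample bound is optimal up to logarithms.

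**Keywords:** Blind source separation, convolutive mixtures, renewal processes, higher-order statistics, block term decomposition, INDSCAL.

## 1. Introduction

We study the single-sensor convolutive mixture

$$x[t]=\sum_{r=1}^{R}\sum_{\ell=0}^{L}a_r[\ell]\,s_r[t-\ell]+n[t],\tag{1}$$

where $s_r$ is a binary spike train, $a_r$ is the waveform emitted at each of its spikes, and $n$ is Gaussian noise. The sources are independent renewal sequences: the intervals between the spikes of $s_r$ are i.i.d. with a *firing law* $f_r$. This is the classical stochastic model of the electromyogram (EMG), in which each source is a motor unit [1]. The task is to find $R$, the waveforms and the firing laws from $x$.

Le et al. [2] approach blind source separation (BSS) by stacking lagged statistics into tensors, and they apply this approach to EMG. Their uniqueness result for convolutive mixtures requires $ML'\ge R(L+L')$, where $M$ is the number of sensors and $L'$ is an extension factor. For $L\ge1$, this forces $R<M$. A muscle can have many more active units, and units with similar waveforms are usually regarded as undetectable [3].

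This raises the question of whether the number of sensors, or the resemblance of the waveforms, limits what low-order statistics can identify. For renewal sources with diverse firing laws, we prove that neither does. The three lags of the fourth-order cumulant, which only label the slices in [2], can serve as the three modes of a tensor decomposition.

### 1.1. Related Works

Classical second-order results for convolutive mixtures assume a left-invertible channel [4]. Single-channel independent component analysis relies on sources with nearly disjoint spectra [5]. Higher-order methods handle underdetermined and even single-output systems with i.i.d. inputs [6, 7]. Such systems have finitely many nonzero cumulants of each order, so a parameter count bounds $R$ in terms of $M$ and $L$. Similarly, in the multi-target detection models of [8], the first three autocorrelations can identify at most about $L/2$ waveforms.

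Inference from pooled renewal trains goes back to Cox and Smith [9]. A common interval law can be estimated from the pooled event times [10]. In (1), the laws differ and the event times are not observed. The model can also be decoded as a hidden Markov model [11], but its state space is exponential in $R$. The same obstacle affects the tensor methods for general hidden Markov models [12].

Closest in spirit is the result of Hübener, Mari and Eisert that two- and three-point functions determine a generic matrix product state [13]. That conclusion requires a finite-dimensional transfer matrix whose eigenvalues all appear in the two-point function. For a sum of independent sources, the products of eigenvalues from different sources generally do not appear there.

We use several known ideas. Our projection step resembles linear prediction in blind identification [14], and reading a waveform from an extreme cumulant slice is due to Giannakis [15]. The tensor is decomposed by the eigenvalue method of [16], whose stability was studied in [17]. The lower bounds use moment matching, as in [18, 19], and a ratio induction from the theory of lattice gases [20].

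### 1.2. Main Contributions

All results concern independent stationary renewal sources. *Diversity* of the firing laws means the rank condition (A3) of Section 3.1, which does not involve the waveforms.

First, under diversity, the cumulants of orders three and four of one sensor determine $R$, the waveforms and the firing laws (Theorem 1). The waveforms may be equal or have different unknown lengths, and the firing laws are nonparametric. For every $R$, diversity holds for almost all laws on $\{1,\dots,K\}$ once $K\ge4L+8$ (Proposition 1). To our knowledge, this is the first guarantee for (1) in which the number of sources is unbounded while the number of sensors, the filter length and the cumulant order stay fixed.

Second, the proof gives an algebraic algorithm. For summable covariances, it needs a number of samples polynomial in explicit size and conditioning parameters (Theorem 2). For a family of random firing laws, and bounded waveforms with end taps bounded away from zero, this number is polynomial in $R$ and $L$ (Proposition 2).

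Third, we prove two limits. Order three does not suffice under the same assumptions, and the noise exponent in Theorem 2 is optimal (Theorem 3). Without diversity, exponentially many samples in $R$ can be necessary (Proposition 3).

### 1.3. Paper Organization

Section 2 collects notation and the statistics of renewal sequences. Section 3 links (1) to tensor decomposition and develops the method. Section 4 states the lower bounds, and Section 5 concludes. The statistical proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and Operations

Vectors and matrices are in boldface. We write $(\cdot)^\top$ for the transpose, $(\cdot)^\#$ for the pseudo-inverse, $\otimes$ for the Kronecker product and $\sigma_{\min}$ for the smallest singular value. The *span* of a moment or cumulant is the difference between its largest and smallest time indices.

The symbols $X,Y,Z$ denote forward shifts of the first, second and third index of an array. For example, $(XF)[i,j,k]=F[i+1,j,k]$. Polynomials in $X,Y,Z$ act on arrays accordingly, and $[X^p]\Psi$ is the coefficient of $X^p$ in a polynomial $\Psi$.

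### 2.2. Tensor Decomposition

A block term decomposition (BTD) writes a tensor as a sum of terms of low multilinear rank [21]. An individual differences in scaling (INDSCAL) decomposition $[\![\mathbf V,\mathbf V,\mathbf G]\!]$ has slices

$$\mathbf B_j=\sum_{r=1}^R\mathbf G(j,r)\,\mathbf v_r\mathbf v_r^\top .$$

If $\mathbf V$ and $\mathbf G$ have full column rank, the columns of $\mathbf G$ can be computed as follows [16]. Draw independent standard Gaussian vectors $\boldsymbol\theta,\boldsymbol\theta'$, and put $\mathbf B_\theta=\sum_j\theta_j\mathbf B_j$, $\boldsymbol\alpha=\mathbf G^\top\boldsymbol\theta$ and $\boldsymbol\alpha'=\mathbf G^\top\boldsymbol\theta'$. Then

$$\mathbf B_\theta\mathbf B_{\theta'}^\#=\mathbf V\operatorname{diag}(\alpha_r/\alpha'_r)\,\mathbf V^\# .\tag{2}$$

Almost surely, the $R$ ratios are nonzero and distinct. Their spectral projectors $\mathbf E_r$ satisfy

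$$\operatorname{tr}(\mathbf E_r\mathbf B_j)=\|\mathbf v_r\|^2\,\mathbf G(j,r).\tag{3}$$

### 2.3. Source Statistics

Let $s$ be a stationary renewal sequence whose firing law $f$ on $\{1,2,\dots\}$ has finite mean $1/\lambda$. Its rate is $\mathbb E\,s[t]=\lambda$. For $k\ge0$, put

$$u[k]=\mathbb P\{s[k]=1\mid s[0]=1\},\qquad h[k]=u[k]-\lambda .$$

Thus $u[0]=1$, and $\lambda h$ is the autocovariance of $s$. The generating functions of $f$ and $u$ are related by

$$1-F(z)=1/U(z).\tag{4}$$

For $t_1\le\dots\le t_q$, with ties allowed, the renewal property gives

$$\mathbb E\{s[t_1]\cdots s[t_q]\}=\lambda\prod_{m=1}^{q-1}u[t_{m+1}-t_m].\tag{5}$$

**Lemma 1.** *Write $h_i=h[i]$. At ordered times with successive gaps $i,j,k\ge0$, the cumulants of $s$ are*

$$c_3(i,j)=\lambda h_ih_j-\lambda^2h_{i+j},\tag{6}$$

$$\begin{aligned}c_4(i,j,k)={}&\lambda h_ih_jh_k+\lambda^3h_{i+j+k}\\&-\lambda^2\big(h_{i+j}h_k+h_ih_{j+k}+h_{i+j+k}h_j+h_{i+j}h_{j+k}\big).\end{aligned}\tag{7}$$

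*Proof.* Combining (5) with the moment–cumulant formula at order three gives

$$\lambda(h_i+\lambda)(h_j+\lambda)=c_3(i,j)+\lambda^2(h_i+h_j+h_{i+j})+\lambda^3,$$

which is (6). At order four it gives

$$\begin{aligned}\lambda(h_i+\lambda)(h_j+\lambda)(h_k+\lambda)={}&c_4+\lambda\big[c_3(i,j)+c_3(j,k)+c_3(i,j+k)+c_3(i+j,k)\big]\\&+\lambda^2\big[h_ih_k+h_{i+j}h_{j+k}+h_{i+j+k}h_j\big]\\&+\lambda^3\big[h_i+h_j+h_k+h_{i+j}+h_{j+k}+h_{i+j+k}\big]+\lambda^4 .\end{aligned}$$

Substituting (6) yields (7). □

## 3. Single-Sensor Convolutive BSS: Lag Tensor based Method

### 3.1. Link between Single-Sensor BSS and BTD

Put $J=2L+3$ and $d=2J+1=4L+7$. We make three assumptions.

**(A1)** The processes $s_1,\dots,s_R,n$ are independent. Each $s_r$ is a stationary renewal sequence with rate $\lambda_r>0$. The noise is zero-mean, stationary and Gaussian, with arbitrary covariance.

**(A2)** Each waveform is nonzero and has length at most $L+1$.

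**(A3)** For some $N$, the $N\times Rd$ block Hankel matrix

$$\mathbf H=[\mathbf H_1,\dots,\mathbf H_R],\qquad \mathbf H_r(i,p)=h_r[i+p],\quad 0\le i<N,\ 0\le p<d,$$

has full column rank. We write $\sigma=\sigma_{\min}(\mathbf H)$.

The size requirement in (A3) is $N\ge R(4L+7)$, so the number of lags takes the place of the number of sensors.

Delaying a waveform does not change the law of $x$. We therefore normalize $a_r$ to be supported on $\{0,\dots,L_r\}$, with unknown $L_r\le L$ and $\mu_r:=a_r[0]a_r[L_r]\ne0$.

Define the cumulant arrays

$$\begin{aligned}C_3[i,j]&=\operatorname{Cum}\{x[-L-i],x[0],x[L+j]\}, && i,j\ge0,\\ C_4[i,j,k]&=\operatorname{Cum}\{x[-L-i],x[0],x[L+j],x[2L+j+k]\}, && i,k\ge0,\ j\ge-L.\end{aligned}$$

The first term of (7) has rank one, and each remaining term is constant along some direction in the space of lags. We remove the remaining terms by differencing:

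$$S=(X-Y)C_3,\qquad Q=\Pi\,C_4,\qquad \Pi=(X-Y)(Z-Y)(X-Z)(XZ-Y).\tag{8}$$

To describe the result, let $g_r[i]=h_r[i+L-L_r]$ and $A_r(X,Y)=\sum_\ell a_r[\ell]X^{L_r-\ell}Y^\ell$. Set

$$\begin{aligned}\Phi_r&=(X-Y)\,A_r(1,X)A_r(X,Y)A_r(Y,1),\\ \Psi_r&=\Pi\,A_r(1,X)A_r(X,Y)A_r(Y,Z)A_r(Z,1).\end{aligned}$$

Both polynomials have degree at most $J_r:=2L_r+3$ in each variable.

**Lemma 2.** *Under (A1) and (A2), $S=\sum_rS_r$ and $Q=\sum_rQ_r$, where $S_r$ and $Q_r$ are the arrays obtained from $a_r*s_r$ alone. They satisfy*

$$S_r[i,j]=\lambda_r\,\Phi_r(X,Y)\,g_r[i]g_r[j],\tag{9}$$

$$Q_r[i,j,k]=\lambda_r\,\Psi_r(X,Y,Z)\,g_r[i]g_r[j]g_r[k]\qquad\text{for } j\ge L_r-L.\tag{10}$$

*Moreover, for all $j\ge-L$ and $k\ge0$, the sequence $Q_r[\cdot,j,k]$ is a linear combination of the shifts $X^pg_r$ with $0\le p\le3L+5$.*

*Proof.* Cumulants add over independent processes, and the noise contributes nothing at orders three and four. The contribution of source $r$ to $C_4$ is a sum, with weights $a_r[\ell_1]\cdots a_r[\ell_4]$, of cumulants of $s_r$ at the times

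$$t_1=-L-i-\ell_1,\quad t_2=-\ell_2,\quad t_3=L+j-\ell_3,\quad t_4=2L+j+k-\ell_4 .$$

If $j\ge L_r-L$, these times are ordered and (7) applies. The four factors of $\Pi$ annihilate the four terms in the parentheses of (7), in the order written. The factor $X-Y$ also annihilates the term $h_{i+j+k}$. The first term of (7) equals

$$\lambda_r\,X^{L_r+\ell_1-\ell_2}\,Y^{L_r+\ell_2-\ell_3}\,Z^{L_r+\ell_3-\ell_4}\,g_r[i]g_r[j]g_r[k].$$

Summing over $\ell_1,\dots,\ell_4$ and applying $\Pi$ gives (10). Equation (9) follows from (6) in the same way.

For $j\ge L_r-L$, the last claim follows from (10). Let $-L\le j<L_r-L$. The entries of $C_4$ that enter $Q_r[\cdot,j,k]$ have a second index $j'$ with $0\le L+j'\le L_r+2$. In these entries, $t_1$ is still the earliest time and $t_4$ the latest, so (7) applies after sorting $t_2$ and $t_3$.

The terms containing $h_r[t_4-t_1]$ depend on $(i,k)$ only through $i+k$, and $X-Z$ removes them. Every other term depends on $i$ through a single factor, either $h_r[t_2-t_1]$ or $h_r[t_3-t_1]$. This factor is $g_r[i+p]$ with $0\le p\le3L_r+2$. The operator $\Pi$ shifts $i$ by at most three more. □

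On the range $j\ge0$, equation (10) is an exact BTD of $Q$. It has one term per source, Hankel factor matrices, and cores given by the coefficients of $\lambda_r\Psi_r$.

We will need only a few extreme coefficients. Since $[X^3]\Pi=Z(Z-Y)$ and $[X^0]\Pi=Y^2Z(Y-Z)$, we have

$$[X^{J_r}]\Psi_r=\mu_r^2Z^{J_r-1}+\text{terms of lower degree in }Z,\tag{11}$$

$$[X^0Z^1]\Psi_r=\mu_r^2\,Y^{J_r}.\tag{12}$$

Setting $Y=0$ in $\Phi_r$ gives

$$\Phi_r(X,0)=\mu_r\sum_\ell a_r[\ell]X^{L_r+1+\ell}.\tag{13}$$

These coefficients are nonzero for every nonzero waveform, so no genericity of the waveforms is required. The next result shows that (A3) does not restrict $R$.

**Proposition 1.** *Suppose that each $f_r$ has finite support with maximum $K_r\ge4L+8$, and that no two of the polynomials $1-F_r$ share a zero other than $z=1$. Then (A3) holds with $N=\sum_r(K_r-1)$.*

*In particular, let $1\le D<K$ and $K\ge4L+8$. For every $R$, (A3) holds for almost all choices of $R$ laws on $\{D,\dots,K\}$. It also holds for almost all parameters of the Gaussian laws $f_r[k]\propto\exp(-(k-m_r)^2/2v_r)$ restricted to this set.*

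*Proof.* Drop the index $r$, and let $\bar F=(1-F)/(1-z)$. This polynomial has degree $K-1$, with $\bar F(0)=1$ and $\bar F(1)=1/\lambda$. By (4),

$$\sum_{k\ge0}h[k]z^k=\frac{P(z)}{\bar F(z)},\qquad P=\frac{1-\lambda\bar F}{1-z}.\tag{14}$$

Here $P$ is a polynomial of degree $K-2$. It is coprime to $\bar F$ because $(1-z)P+\lambda\bar F=1$. Hence the minimal polynomial of $h$ under the shift is $\chi(X)=X^{K-1}\bar F(1/X)$. By hypothesis, the polynomials $\chi_r$ are pairwise coprime.

A null vector of $\mathbf H$ gives polynomials $p_r$ of degree at most $4L+6$ such that $\sum_rp_r(X)h_r$ vanishes at its first $N$ entries. This sequence is annihilated by $\prod_r\chi_r$, which is monic of degree $N$, so it vanishes identically. Applying $\prod_{s\ne r}\chi_s$ shows that $\chi_r$ divides $p_r$. Since $\deg p_r<K_r-1$, we get $p_r=0$.

For the second part, take two laws $F=(1-p)z^{K-1}+pz^K$ with different $p\in(0,1)$. Their difference is a nonzero multiple of $z^{K-1}(1-z)$, so their polynomials $\bar F$ are coprime. The resultant of $\bar F_r$ and $\bar F_s$ is therefore a nonzero polynomial in the probabilities. These two-point laws are limits of the restricted Gaussian laws, with $m=K-\frac12+v\log\frac p{1-p}$ and $v\to0$. The resultant is thus also a nonzero analytic function of the Gaussian parameters. In both cases its zero set has measure zero. □

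For scale, the EMG experiment of [2] has $L=34$, so that $4L+8=144$, while its mean interspike interval is about 190 samples.

### 3.2. Identification Framework

> **Algorithm 1: Single-sensor identification of renewal sources**
>
> **Input:** $L$, $N$ and the cumulants $C_3$, $C_4$.
> **Output:** $R$ and $(a_r,\lambda_r,f_r)$ for $r=1,\dots,R$.
>
> 1. Form $S$ and $Q$ by (8).
> 2. Compute $R$ and the projector $\mathbf P$ by (15).
> 3. Form the slices (16) and decompose them by (2) and (3).
> 4. Compute $L_r$, $\beta_r$ and $\eta_r$ by (17) and (18).
> 5. Compute $\lambda_r$, $u_r$ and $a_r$ by (19), and $f_r$ by (4).

**Theorem 1.** *Among the models satisfying (A1)–(A3), the third- and fourth-order cumulants of $x$ determine $R$. Up to the order of the sources, they also determine every firing law and every normalized waveform, including its sign and scale.*

*Given exact cumulants, Algorithm 1 returns these quantities with probability one. Cumulants of span at most $6N$ give $R$, the waveforms, the rates, and $f_r[m]$ for $m\le3N$. For larger $m$, span $3N+m$ suffices.*

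The next three subsections prove the theorem. Write

$$\mathbf g_{r,p}=(g_r[p],\dots,g_r[p+N-1])^\top .$$

For $0\le p\le3L+L_r+6$, these vectors are distinct columns of $\mathbf H$. This range contains all $p\le J+J_r$ and all $p\le3L+5$.

#### 3.2.1. Computation of $R$ and $\mathbf P$

Let $\mathbf Q_q$ be the $N\times N^2$ matrix with entry $Q[i,q+j,k]$ in row $j$ and column $(i,k)$, where $0\le i,j,k<N$. Put $\mathbf M_q=[\mathbf Q_0,\dots,\mathbf Q_q]$.

**Lemma 3.** *For $q\in\{J-1,J\}$, the range of $\mathbf M_q$ is*

$$\mathcal W_q=\operatorname{span}\{\mathbf g_{r,p}:1\le r\le R,\ 0\le p\le q+J_r\}.$$

*The nonzero singular values of $\mathbf M_q$ are at least $\sigma^3N^{-1/2}\min_r\lambda_r\mu_r^2$.*

*Proof.* By (10), the range is contained in $\mathcal W_q$. Let $\mathbf w_{r,p}^\top$ be the row of $\mathbf H^\#$ dual to the column $\mathbf g_{r,p}$. Its norm is at most $1/\sigma$. Equations (10)–(12) give

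$$\mathbf Q_m(\mathbf w_{r,J_r}\otimes\mathbf w_{r,J_r-1})=\lambda_r\mu_r^2\,\mathbf g_{r,m},\qquad \mathbf Q_m(\mathbf w_{r,0}\otimes\mathbf w_{r,1})=\lambda_r\mu_r^2\,\mathbf g_{r,m+J_r}.$$

Since $q\ge J_r-1$, the indices $m$ and $m+J_r$ with $0\le m\le q$ cover $\{0,\dots,q+J_r\}$. Every generator of $\mathcal W_q$ thus has a preimage of norm at most $(\sigma^2\lambda_r\mu_r^2)^{-1}$. A unit vector of $\mathcal W_q$ is a combination of the generators with coefficients of $\ell_1$ norm at most $\sqrt N/\sigma$. The bound follows. □

Let $\mathbf P_q$ be the orthogonal projector onto the range of $\mathbf M_q$. Lemma 3 gives the number of sources, and we define $\mathbf P$ as the difference of the two projectors:

$$R=\operatorname{rank}\mathbf M_J-\operatorname{rank}\mathbf M_{J-1},\qquad \mathbf P=\mathbf P_J-\mathbf P_{J-1}.\tag{15}$$

We have $\mathbf P\mathbf g_{r,p}=\mathbf 0$ for $p<J+J_r$. Put $\mathbf v_r=\mathbf P\mathbf g_{r,J+J_r}$. This vector differs from $\mathbf g_{r,J+J_r}$ by an element of $\mathcal W_{J-1}$. For any $\mathbf c$, we therefore have $\mathbf V\mathbf c=\mathbf H\mathbf c'$, where $\mathbf c'$ contains $\mathbf c$ as a subvector. Hence $\sigma_{\min}(\mathbf V)\ge\sigma$.

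#### 3.2.2. Reduction to INDSCAL

For $0\le j<N+3L+5$, define

$$\mathbf B_j=\mathbf P\,\big(Q[J+i,\ j,\ J+1+k]\big)_{0\le i,k<N}\,\mathbf P .\tag{16}$$

By (10), a monomial $X^{p_1}Y^{p_2}Z^{p_3}$ of $\Psi_r$ contributes to $\mathbf B_j$ a multiple of

$$g_r[j+p_2]\;\mathbf P\mathbf g_{r,J+p_1}\,(\mathbf P\mathbf g_{r,J+1+p_3})^\top .$$

The left vector vanishes unless $p_1=J_r$. In that case (11) gives $p_3\le J_r-1$, and the right vector vanishes unless $p_3=J_r-1$. Only the leading term of (11) survives, so

$$\mathbf B_j=\sum_{r=1}^R\lambda_r\mu_r^2\,g_r[j]\;\mathbf v_r\mathbf v_r^\top .$$

This is an INDSCAL decomposition with $\mathbf G(j,r)=\lambda_r\mu_r^2g_r[j]$, and both factors have full column rank. Formula (3) returns the sequences $\gamma_rg_r[j]$, with unknown scales $\gamma_r=\lambda_r\mu_r^2\|\mathbf v_r\|^2>0$.

#### 3.2.3. Recovery of the Waveforms and Firing Laws

We can now form the matrix $\boldsymbol\Gamma$ with columns $\gamma_r\mathbf g_{r,p}$, for $1\le r\le R$ and $0\le p\le3L+5$. It has full column rank. Let $\mathbf z_{r,p}^\top$ be the rows of $\boldsymbol\Gamma^\#$. By (9) and (13),

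$$\mathbf z_{r,p}^\top\,\big(S[i,j]\big)_{0\le i,j<N}\,\mathbf z_{r,0}=\beta_r[p-L_r-1],\qquad \beta_r[\ell]:=\gamma_r^{-2}\lambda_r\mu_r\,a_r[\ell].\tag{17}$$

The first $p$ for which this value is nonzero is $L_r+1$. Hence $L_r$, $J_r$ and $\beta_r$ are known.

Next, for every $m\ge0$,

$$\eta_r[m]:=\mathbf z_{r,J_r}^\top\,\big(Q[i,\ m+L_r-L,\ k]\big)_{0\le i,k<N}\,\mathbf z_{r,J_r-1}=\gamma_r^{-2}\lambda_r\mu_r^2\,h_r[m].\tag{18}$$

Indeed, by the last claim of Lemma 2, $\mathbf z_{r,J_r}$ annihilates the contribution of every other source. The contribution of source $r$ is given by (10) and (11).

It remains to remove the scales. We compute

$$\rho_r=\mathbf z_{r,0}^\top\big(\eta_r[L-L_r+i]\big)_{0\le i<N}=\gamma_r^{-3}\lambda_r\mu_r^2,\qquad b_r=\frac{\beta_r[0]\beta_r[L_r]}{\rho_r}=\gamma_r^{-1}\lambda_r\mu_r .$$

Then $\eta_r[m]+b_r^2=\gamma_r^{-2}\lambda_r\mu_r^2\,u_r[m]$. Since $u_r[0]=1$, we obtain

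$$\lambda_r=\frac{b_r^2}{\eta_r[0]+b_r^2},\qquad u_r[m]=\frac{\eta_r[m]+b_r^2}{\eta_r[0]+b_r^2},\qquad a_r[\ell]=\frac{b_r\,\beta_r[\ell]}{\lambda_r\,\rho_r}.\tag{19}$$

Equation (4) gives $f_r[m]$ from $u_r[0],\dots,u_r[m]$.

Finally, $Q[i,j,k]$ uses cumulants of span at most $3L+i+j+k+5$. Steps (15)–(17) therefore use spans at most $3N+10L+14\le6N$, and (18) uses spans at most $3N+m$. This proves Theorem 1. □

For full-length waveforms, competing models need not be assumed diverse.

**Corollary 1.** *Assume (A1)–(A3) and $L_r=L$ for all $r$. Any model with at most $R$ sources that satisfies (A1) and (A2), and has the same third- and fourth-order cumulants, has the same waveforms and firing laws up to order and delays.*

*Proof.* By Lemma 3, $\mathbf M_J$ has rank $Rd$. By (10), its range lies in that of the competing Hankel matrix, which has at most $Rd$ columns. The competing model thus satisfies (A3), and Theorem 1 applies. □

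### 3.3. Parameter Selection

Given $T$ samples, we estimate each moment of order at most four and span at most $6N$ by a time average over $T-6N$ shifts. The moment–cumulant formula then gives estimates of $C_3$ and $C_4$. Let $\kappa$ be a known upper bound, valid for all $r$, on

$$N,\quad \frac1\sigma,\quad \frac1{\lambda_r},\quad \sum_{k\ge0}|h_r[k]|,\quad \max_\ell|a_r[\ell]|,\quad \frac1{|a_r[0]|},\quad \frac1{|a_r[L_r]|}.\tag{20}$$

Singular values of $\mathbf M_{J-1}$ and $\mathbf M_J$ below $\kappa^{-9}/2$ are discarded. The same threshold locates the first nonzero value in (17). In (2), $\mathbf B_{\theta'}$ is truncated to rank $R$ before its pseudo-inverse is taken.

### 3.4. Performance Analysis

#### 3.4.1. Computational Complexity

Estimating the moments costs $\mathcal O(TN^3)$ flops. With the usual operation counts for matrix factorizations, the singular value decompositions in (15) cost $\mathcal O(JN^4)$. The other steps, including the computation of $f_r[m]$ for $m\le N$, cost $\mathcal O(N^4)$. The joint states of the sources are never enumerated.

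#### 3.4.2. Sample Complexity

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), let $\kappa$ bound the quantities (20), and suppose that $\sum_{k\in\mathbb Z}|\mathbb E\,n[0]n[k]|\le\nu^2$ with $\nu\ge1$. Let $\varepsilon,\delta\in(0,1)$ and*

$$T\ge(\kappa/\delta)^C\,\nu^8\,\varepsilon^{-2}.$$

*With probability at least $1-\delta$, Algorithm 1 finds $R$ and, up to the order of the sources, all $L_r$ exactly and all $a_r[\ell]$, $\lambda_r$ and $f_r[m]$ with $m\le N$ to within $\varepsilon$.*

*Proof.* See Appendix A. □

No separation between waveforms enters this bound. The first four quantities in (20) depend only on the sources, and they can be polynomial in $R$ and $L$.

**Proposition 2.** *Let $K\ge8(Rd+1)^2/\delta$. Let each $f_r$ be proportional to independent uniform $[1,2]$ weights on $\{K,\dots,2K-1\}$. With probability at least $1-\delta$, (A3) holds with $N=2K$, and*

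$$1/\sigma\le14\sqrt K,\qquad 1/\lambda_r\le2K,\qquad \sum_k|h_r[k]|\le K^{C'}$$

*for an absolute constant $C'$.*

*Proof.* See Appendix B. □

## 4. Single-Sensor Convolutive BSS: Fundamental Limits

### 4.1. Cumulant Order and Noise Level

**Theorem 3.** *Fix $L\ge0$, $R\ge3$ and a waveform $a$ satisfying (A2). There is a continuum of models with $a_1=\dots=a_R=a$ that satisfy (A1)–(A3) with $N=Rd+1$ and a common bound $\kappa$ in (20). Their values $f_r[m]$, $m\le N$, differ even after reordering the sources, and they have the following properties.*

*(i) For a given noise law, they have the same cumulants of orders one, two and three at all lags.*

*(ii) In white Gaussian noise of variance $\nu^2$, the total variation distance between the laws of $T$ samples under any two of them tends to zero when $\nu\to\infty$ and $T=o(\nu^8/\log^4\nu)$.*

*Proof.* See Appendix C. □

Thus order four in Theorem 1 cannot be lowered, and no estimator improves the exponent of $\nu$ in Theorem 2. These are worst-case statements. We do not claim that order four is needed when the waveforms are distinct.

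### 4.2. Diversity of the Firing Laws

If all sources share one known firing law, the cumulants up to order four depend on the waveforms only through $\sum_r\mathbf a_r^{\otimes q}$ for $q\le4$. The number of these quantities does not grow with $R$, so they cannot identify arbitrarily many waveforms. Using the whole distribution can then be exponentially costly.

**Proposition 3.** *Let $L=0$ and $R\ge2$. Let the sources be i.i.d. Bernoulli$(1/2)$ sequences, observed in white Gaussian noise of variance $R$. There are two sets of $R$ amplitudes in $[1,3]$ whose maxima differ by at least $2/R^2$, and for which the laws of $T$ samples are at total variation distance $\mathcal O(Te^{-R/32})$.*

*Proof.* Take $a_r=2+\cos(\theta+2\pi r/R)$ with $\theta=0$ or $\theta=\pi/R$. The maxima differ by $1-\cos(\pi/R)\ge2/R^2$.

Let $\psi(w)=\log\frac{1+e^{\mathrm iw}}2$, which is analytic and bounded for $|w|\le1$. For $|\omega|\le1/4$, the function $t\mapsto\psi(\omega(2+\cos t))$ is analytic and uniformly bounded on $|\operatorname{Im}t|\le1$. Its $m$-th Fourier coefficient is therefore $\mathcal O(e^{-|m|})$. Summing over $r$ retains only the frequencies divisible by $R$. Hence $\sum_r\psi(\omega a_r)$, and with it the characteristic function of $x[0]$, changes by $\mathcal O(Re^{-R})$ between the two models.

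For $|\omega|>1/4$, both characteristic functions are bounded by $e^{-R\omega^2/2}$. By Fourier inversion, the two densities differ uniformly by $\mathcal O(R^{-1}e^{-R/32})$. Each has mass at most $2e^{-R/2}$ outside $[-R,4R]$. This proves the bound for one sample, and the samples are independent. □

## 5. Conclusions

For independent renewal sources whose firing laws satisfy a rank condition, time lags can replace sensors. A fixed difference operator turns the quadricovariance of one channel into a BTD, and a projection reduces it to INDSCAL. Together with the third-order cumulant, this gives every waveform and firing law, whatever the number of sources. The covariance of $x$ then gives the noise spectrum, so the joint law of the sources and the observation is identified.

These results concern identification of the model and do not bound the error of detecting individual spikes. The constant $C$ has not been optimized, $\sigma$ may be very small for smooth or similar firing laws, and we have not tested the method numerically. Sources coupled by a common input remain an open case.

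## Appendix A. Proof of Theorem 2

The proof has three stages: (i) estimating the cumulants, (ii) bounding the conditioning of the exact computation, and (iii) propagating the errors. Call a quantity *moderate* if its modulus is at most $(\kappa/\delta)^c$ for an absolute constant $c$. Note that $R(L+1)+1\le N\le\kappa$ and $|h_r|\le1$.

*Stage (i).* Expand a product $x[t+t_1]\cdots x[t+t_q]$ of order $q\le4$ and span at most $6N$. It is a sum of at most $\kappa^4$ terms $\xi_t\zeta_t$, with coefficients at most $\kappa^4$ in modulus. Here $\xi_t$ is a product of source values and $\zeta_t$ is a product of at most $q$ noise values. By independence,

$$\operatorname{Cov}(\xi_0\zeta_0,\xi_t\zeta_t)=\mathbb E\{\xi_0\xi_t\}\operatorname{Cov}(\zeta_0,\zeta_t)+(\mathbb E\zeta_0)^2\operatorname{Cov}(\xi_0,\xi_t).$$

Isserlis' formula gives $\sum_t|\operatorname{Cov}(\zeta_0,\zeta_t)|\le105\nu^{2q}$ and $(\mathbb E\zeta_0)^2\le9\nu^{2q}$.

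Write $\xi_t=\prod_r\xi_t^{(r)}$ over the at most four sources involved, and let $\tau_r\le7N$ be the span of $\xi_0^{(r)}$. For $t>7N$, equation (5) gives

$$\big|\mathbb E\{\xi_0^{(r)}\xi_t^{(r)}\}-(\mathbb E\xi_0^{(r)})^2\big|\le|h_r[t-\tau_r]| .$$

All these expectations lie in $[0,1]$, so $|\operatorname{Cov}(\xi_0,\xi_t)|\le\sum_r|h_r[t-\tau_r]|$. It follows that $\sum_t|\operatorname{Cov}(\xi_0,\xi_t)|\le14N+1+8\kappa$.

Each sample moment of order $q$ thus has variance at most a moderate multiple of $\nu^{2q}/T$. Apply Chebyshev's inequality to the $\mathcal O(N^3)$ moments. With probability at least $1-\delta/2$, every moment of order $q$ has error at most a moderate multiple of $\nu^q/\sqrt T$. The moment itself is a moderate multiple of $\nu^q$. Each cumulant is a fixed sum of products of moments of total order at most four. Hence all cumulant errors are at most a moderate multiple of $\nu^4/\sqrt T$.

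*Stage (ii).* The exact arrays $S$ and $Q$ do not depend on the noise, and their entries are moderate. By Lemma 3, the nonzero singular values of $\mathbf M_{J-1}$ and $\mathbf M_J$ are at least $\kappa^{-9}$. Since $\sigma^2\le\|\mathbf v_r\|^2\le N$, the numbers $\gamma_r^{\pm1}$ are moderate, and

$$|\beta_r[0]|\ge\frac{|a_r[0]|}{\lambda_r|\mu_r|^3N^2}\ge\kappa^{-9}.$$

We also have

$$\sigma_{\min}(\mathbf V)\ge\sigma,\qquad \sigma_{\min}(\mathbf G)\ge\sigma\min_r\lambda_r\mu_r^2,\qquad \sigma_{\min}(\boldsymbol\Gamma)\ge\sigma\min_r\gamma_r .$$

The denominators $\rho_r$, $\lambda_r$ and $\eta_r[0]+b_r^2$ have moderate inverses, by their explicit expressions.

A centered Gaussian variable with standard deviation $s$ has modulus in $[s\tau,s/\tau]$ with probability at least $1-2\tau$. Apply this to $\alpha_r$ and $\alpha'_r$ in (2). Conditionally on $\boldsymbol\theta'$, apply it also to $\alpha_r/\alpha'_r-\alpha_s/\alpha'_s$ for $r\ne s$, whose standard deviation is at least $\sigma_{\min}(\mathbf G)/|\alpha'_r|$. Take $\tau=\delta/(12R^2)$. With probability at least $1-\delta/2$, both $\|\mathbf B_{\theta'}^\#\|$ and $1/\Delta$ are then moderate, where $\Delta$ is the smallest distance between two of the numbers $0,\alpha_1/\alpha'_1,\dots,\alpha_R/\alpha'_R$. Decreasing $\tau$ by a constant factor leaves room to require that $\|\boldsymbol\theta\|$ and $\|\boldsymbol\theta'\|$ be moderate as well.

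*Stage (iii).* We use Wedin's bounds [22]. Let a matrix of rank $q$ have smallest nonzero singular value $s$, and perturb it by $\epsilon\le s/4$ in operator norm. After truncation to rank $q$, its range projector changes by $\mathcal O(\epsilon/s)$ and its pseudo-inverse by $\mathcal O(\epsilon/s^2)$. Its singular values change by at most $\epsilon$. These bounds control (15), $\mathbf B_{\theta'}^\#$ and $\boldsymbol\Gamma^\#$.

The resolvent of the matrix (2) is

$$\mathbf V\operatorname{diag}\big((z-\alpha_r/\alpha'_r)^{-1}\big)\mathbf V^\#+z^{-1}(\mathbf I-\mathbf V\mathbf V^\#).$$

Its norm is moderate on the circles of radius $\Delta/3$ around the nonzero eigenvalues. Consider a perturbation smaller than half the inverse of this bound. By the Neumann series and Cauchy's formula, each circle still encloses one simple eigenvalue, which is real by symmetry. Its spectral projector changes by a moderate multiple of the perturbation. The perturbed matrix has rank at most $R$, so it has no other nonzero eigenvalue.

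The remaining operations up to (19) are matrix products, traces and divisions controlled by stage (ii). For (4), work with power series modulo $z^{N+1}$ and the $\ell_1$ norm. Since $\|U^{-1}\|_1=\|1-F\|_1\le2$, we have $\|\hat U^{-1}-U^{-1}\|_1\le8\|\hat U-U\|_1$ whenever $\|\hat U-U\|_1\le1/4$.

The algorithm composes a fixed number of these steps. There is thus a moderate $\Lambda$ such that cumulant errors $\epsilon\le1/\Lambda$ leave all threshold decisions correct and cause output errors at most $\Lambda\epsilon$. By stage (i), $\epsilon\le\varepsilon/\Lambda$ when $C$ is large enough. □

## Appendix B. Proof of Proposition 2

Write $f_r[k]=(\frac32+\epsilon_{r,k})/W_r$, where the $\epsilon_{r,k}$ are independent and uniform on $[-\frac12,\frac12]$, and $W_r\le2K$. The bound on $1/\lambda_r$ is immediate.

Consider the $n=K-d+1\ge K/2$ rows of $\mathbf H$ with $K\le i\le2K-d$. On these rows $u_r[i+p]=f_r[i+p]$. Column $(r,p)$ therefore equals $(\epsilon_{r,i+p})_i/W_r$ plus a constant vector.

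Let $\mathbf E$ consist of the $Rd$ columns $(\epsilon_{r,i+p})_i$ and one constant column with entries $1/\sqrt{12}$. Then $\mathbb E\{\mathbf E^\top\mathbf E\}=\frac n{12}\mathbf I$. Each entry of $\mathbf E^\top\mathbf E$ is a sum of $n$ uncorrelated terms of variance at most $1/144$. Markov's inequality gives

$$\mathbb P\Big\{\big\|\mathbf E^\top\mathbf E-\tfrac n{12}\mathbf I\big\|_F>\tfrac n{24}\Big\}\le\frac{4(Rd+1)^2}n\le\delta .$$

Outside this event, $\sigma\ge\sqrt{n/24}/(2K)\ge1/(14\sqrt K)$.

For summability, use (14). The polynomials $P$ and $\bar F$ have degree less than $2K$ and coefficients in $[0,1]$. Since $f[k]\ge1/(2K)$ on the support, for $|z|=1$ we have

$$\operatorname{Re}\,(1-F(z))\ge\frac{|1-z^K|^2+|1-z^{K+1}|^2}{4K}\ge\frac{|1-z|^2}{8K}.$$

Thus $|\bar F(z)|\ge|1-z|/(8K)$. Also $|\bar F(z)|\ge K-2K^2|1-z|$, because $\bar F(1)\ge K$ and $|\bar F'|\le2K^2$ on the unit disc. Together these give $|\bar F|\ge1/(32K^2)$ on the unit circle. There are no zeros inside the circle, since $|F|<1$ there. By the Cauchy–Schwarz inequality and Parseval's identity,

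$$\sum_k|h[k]|\le1+2\max_{|z|=1}\big|(P/\bar F)'(z)\big|\le K^{C'} .\qquad\square$$

## Appendix C. Proof of Theorem 3

*Construction.* For an orthogonal $R\times R$ matrix $\mathbf O$ with $\mathbf O\mathbf 1=\mathbf 1$, set $\lambda_r=1/2$ and

$$h_r[k]=\tfrac12\,\mathbb 1\{k=0\}+\epsilon\sum_{m=1}^R\mathbf O(r,m)\,\mathbb 1\{k=md\}.\tag{C.1}$$

We check that this defines a renewal source for a small fixed $\epsilon>0$. With $p_r(z)=\sum_m\mathbf O(r,m)z^{md}$, equation (4) reads

$$1-F_r(z)=\frac{1-z}{1-z/2+\epsilon(1-z)p_r(z)} .$$

Thus $F_r(0)=0$, $F_r(1)=1$ and $F_r'(1)=2$. At $\epsilon=0$ we have $f_r[k]=2^{-k}$. For small $\epsilon$, Rouché's theorem shows that the denominator has exactly one zero $z_0$ in $|z|\le3$, which is real and close to $2$. Hence $f_r[k]=c_0z_0^{-k}+\mathcal O(3^{-k})$ with $c_0$ close to $1$, uniformly in $\mathbf O$ and in small $\epsilon$. This is positive beyond a fixed index. The finitely many earlier coefficients are positive by continuity.

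Up to reordering, rows $1,\dots,Rd$ of $\mathbf H$ form the matrix $\epsilon\,\mathbf O^\top\otimes\mathbf I_d$. So (A3) holds with $\sigma\ge\epsilon$, and the quantities (20) are bounded uniformly in $\mathbf O$. The admissible matrices form a group isomorphic to $O(R-1)$, which is a continuum for $R\ge3$. The values $f_r[m]$, $m\le N$, determine $\mathbf O$. We keep one matrix from each class under row permutations.

*Proof of (i).* Since $\mathbf O\mathbf 1=\mathbf 1$, the vector $(h_r[k])_r$ is the image under $\mathbf O$ of a vector that does not depend on $\mathbf O$. Therefore $\sum_rh_r[k]$ and $\sum_rh_r[i]h_r[j]$ do not depend on $\mathbf O$. By (6), neither do the cumulants of $\sum_rs_r$ up to order three. The same holds for $y=a*\sum_rs_r$ and for $x=y+n$.

*Proof of (ii).* Constants may now depend on $R$, $L$ and $a$. The process $y$ is bounded. By (5) and (C.1), its values up to time $t$ are independent of its values after time $t+D$, where $D=Rd+L$.

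Put $\xi_t=x[t]/\nu$. The density of $(\xi_1,\dots,\xi_k)$ relative to the standard Gaussian law is $Z_k(1/\nu)$, where

$$Z_k(\zeta)=\mathbb E_y\prod_{t=1}^k(1+\phi_t),\qquad \phi_t=\exp\big(\zeta\xi_ty[t]-\tfrac12\zeta^2y[t]^2\big)-1 .$$

We set $Z_k=1$ for $k\le0$. Let $A=1+4\sqrt{\log\nu}$, and fix values with $|\xi_t|\le A$. There is a constant $c>0$ such that $|\phi_t|\le2^{-D}/(3D)$ for all complex $|\zeta|\le c/A$.

Expand the product over subsets of $\{1,\dots,k\}$. A subset containing $k$ ends in a maximal chain $k=t_1>\dots>t_m$ with successive gaps at most $D$. The factors on this chain are independent of the earlier ones, so

$$Z_k=Z_{k-1}+\sum_{\text{chains}}\mathbb E_y\{\phi_{t_1}\cdots\phi_{t_m}\}\,Z_{t_m-D-1}.$$

We claim that $q_k=Z_k/Z_{k-1}$ satisfies $|q_k-1|\le1/2$. If this holds for all smaller indices, then $Z_{k-1}\ne0$ and $|Z_{t_m-D-1}/Z_{k-1}|\le2^{mD}$. There are at most $D^{m-1}$ chains with $m$ elements. Hence $|q_k-1|\le\sum_{m\ge1}3^{-m}=1/2$, which proves the claim by induction.

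Let $q'_k$ be the same ratio for a second model of the family. The coefficient of $\zeta^m$ in $Z_k$ involves only moments of $y$ of order $m$. By (i), $q_k-q'_k$ has a zero of order at least four at the origin. It is analytic and bounded by $1$ on $|\zeta|\le c/A$. For large $\nu$, the Schwarz lemma gives

$$|q_k-q'_k|\le\Big(\frac A{c\nu}\Big)^4\qquad\text{at }\zeta=1/\nu .$$

At this value of $\zeta$, $q_k$ is the conditional density of $\xi_k$ given the past, relative to the standard Gaussian law $\mathcal N$. Since $|y|\le\nu$ for large $\nu$, the conditional probability of $|\xi_k|>A$ is at most $2e^{-(A-1)^2/2}=2\nu^{-8}$. For $q,q'\ge1/2$ we have $\sqrt{qq'}\ge\frac12(q+q')-(q-q')^2$. For every past bounded by $A$, it follows that

$$\int_{|\xi_k|\le A}\sqrt{q_kq'_k}\;d\mathcal N(\xi_k)\ge1-2\nu^{-8}-\Big(\frac A{c\nu}\Big)^8 .$$

Integrating successively over $\xi_T,\dots,\xi_1$ shows that the Hellinger affinity of the two laws is at least $1-\mathcal O(T\nu^{-8}\log^4\nu)$. It tends to one, so the total variation distance tends to zero. □

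## References

[1] C. J. De Luca, "Physiology and mathematics of myoelectric signals," *IEEE Trans. Biomed. Eng.*, vol. 26, no. 6, pp. 313–325, 1979.

[2] T. T. Le, K. Abed-Meraim, P. Ravier, O. Buttelli, and A. Holobar, "Tensor decomposition meets blind source separation," *Signal Process.*, 2024.

[3] T. Klotz and R. Rohlén, "Revisiting convolutive blind source separation for identifying spiking motor neuron activity: From theory to practice," arXiv:2502.04065, 2025.

[4] Y. Hua and J. K. Tugnait, "Blind identifiability of FIR-MIMO systems with colored input using second order statistics," *IEEE Signal Process. Lett.*, vol. 7, no. 12, pp. 348–350, 2000.

[5] M. E. Davies and C. J. James, "Source separation using single channel ICA," *Signal Process.*, vol. 87, no. 8, pp. 1819–1832, 2007.

[6] I. Domanov and L. De Lathauwer, "Blind channel identification of MISO systems based on the CP decomposition of cumulant tensors," in *Proc. Eur. Signal Process. Conf.*, 2011.

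[7] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, no. 15, pp. 4090–4101, 2017.

[8] T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer, "Multi-target detection with application to cryo-electron microscopy," *Inverse Problems*, vol. 35, no. 10, 104003, 2019.

[9] D. R. Cox and W. L. Smith, "On the superposition of renewal processes," *Biometrika*, vol. 41, pp. 91–99, 1954.

[10] X.-Y. Li, Z.-S. Ye, and C. Y. Tang, "Estimating the inter-occurrence time distribution from superposed renewal processes," *Bernoulli*, vol. 27, no. 4, 2021.

[11] J. Monsifrot, E. Le Carpentier, Y. Aoustin, and D. Farina, "Sequential decoding of intramuscular EMG signals via estimation of a Markov model," *IEEE Trans. Neural Syst. Rehabil. Eng.*, vol. 22, no. 5, pp. 1030–1040, 2014.

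[12] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *J. Mach. Learn. Res.*, vol. 15, pp. 2773–2832, 2014.

[13] R. Hübener, A. Mari, and J. Eisert, "Wick's theorem for matrix product states," *Phys. Rev. Lett.*, vol. 110, 040401, 2013.

[14] K. Abed-Meraim, E. Moulines, and P. Loubaton, "Prediction error method for second-order blind identification," *IEEE Trans. Signal Process.*, vol. 45, no. 3, pp. 694–705, 1997.

[15] G. B. Giannakis, "Cumulants: A powerful tool in signal processing," *Proc. IEEE*, vol. 75, no. 9, pp. 1333–1334, 1987.

[16] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, no. 4, pp. 1064–1083, 1993.

[17] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan, "Smoothed analysis of tensor decompositions," in *Proc. ACM Symp. Theory Comput.*, 2014.

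[18] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, no. 1, pp. 25–75, 2020.

[19] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss, "The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures," in *Proc. Conf. Learn. Theory*, 2014.

[20] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, pp. 1151–1261, 2005.

[21] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms – Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.

[22] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.
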